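# PLUG-IN SAMPLING FOR QUANTILE-BASED ORDINAL OPTIMIZATION: A COUNTEREXAMPLE AND ELEMENTARY PROOFS OF CORRECTED GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits Theorem 1 of Shin, Broadie, and Zeevi (2016a), which asserts that a naive plug-in policy for finding the system with the largest quantile is consistent and asymptotically optimal. The theorem cannot be proved at its stated strength, because it fails for three distributions on five points. Two corrections are proved by elementary arguments. The first keeps the original hypotheses and conclusion but changes the policy, which now tracks a running average of its estimates and explores occasionally. The second keeps the policy and assumes positive continuous densities and pairwise distinct quantiles. It holds for every initial sample size, provided the policy explores when its estimated objective is identically zero or infinite.

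## 1 INTRODUCTION

Suppose that several stochastic systems are ranked by their $p$th quantiles, which can be learned only by sampling. When the budget is split in fixed proportions, the chance of choosing the wrong system decays exponentially, at a rate that depends on the split. The best split is unknown, so it is natural to estimate it as data arrive and to sample whichever system lags furthest behind the estimate.

Shin, Broadie, and Zeevi (2016a), henceforth SBZ, study such a policy. Their Theorem 1 says that under two conditions, (F1) and (F2), it samples every system infinitely often and its allocation becomes optimal. That theorem is the subject of this paper. Their Theorems 2 and 3 concern approximate variants and are not treated here.

The theorem is false as printed, so I prove corrected statements instead. Theorem 1 below gives the counterexample. Theorem 2 obtains the entire original conclusion from (F1)–(F2) for a modified policy, and its proof takes two short lemmas and one use of concavity. Theorems 3 and 4 concern the unmodified policy. If the optimal allocation is unique and strictly positive, the policy converges to it with a probability that tends to one as the initial sample size grows. If the densities are positive and continuous and the quantiles are pairwise distinct, this probability is one for every initial sample size, under the convention for degenerate estimates in Section 3.1.

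The large deviations approach to allocation goes back to Glynn and Juneja (2004) and, for quantiles, to Pasupathy et al. (2010). The closest arguments come from best-arm identification. The modified policy is a version of the C-tracking rule of Garivier and Kaufmann (2016), and the use of averaging and convexity to handle several optimal allocations is due to Degenne and Koolen (2019). Two standard devices are also borrowed: examining the last stage at which a system was behind its target (see Hu et al. 2009), and separating finitely from infinitely sampled systems (see Li and Gao 2022). Optimality here refers to the allocation, as in SBZ. It need not imply exponentially small error probabilities for an adaptive policy (Wu and Zhou 2018; Li and Wan 2026).

Section 2 sets up the problem, Section 3 states the results, and Section 4 compares the arguments with earlier ones. The Appendix contains all proofs.

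## 2 FORMULATION

### 2.1 Model Primitives

Fix $p\in(0,1)$ and distribution functions $F_1,\dots,F_k$, where $k\ge2$. Put
$$\xi_j=\inf\{x:F_j(x)\ge p\},\qquad H_j=\{x:0<F_j(x)<1\}.$$
As in SBZ, assume throughout that $\xi_1>\xi_2\ge\dots\ge\xi_k$ and that $[\xi_k,\xi_1]$ lies in the interior of every $H_j$.

Each system has its own i.i.d. stream of observations, and the streams are independent. At stage $t$ a policy uses the past to choose a system $\pi_t$ and reads the next observation in its stream. Let $N_{jt}$ count the observations of system $j$ through stage $t$, and let $\hat F_{jt}$ and $\hat\xi_{jt}$ be their empirical distribution function and its $p$th quantile. The allocation $\alpha_t=(N_{1t},\dots,N_{kt})/t$ belongs to the probability simplex $\Delta$. Write $u=(1/k,\dots,1/k)$, and let $e_j$ be the $j$th unit vector.

### 2.2 Large Deviations Preliminaries

Define
$$d(y)=p\log\frac py+(1-p)\log\frac{1-p}{1-y},\qquad I_j(x)=d(F_j(x)),$$
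with $d(0)=d(1)=\infty$. The function $I_j$ is right-continuous, nonincreasing on $(-\infty,\xi_j)$, and nondecreasing on $[\xi_j,\infty)$. The objective of SBZ is
$$\rho(\alpha)=\min_{j\ne1}G_j(\alpha),\qquad G_j(\alpha)=\inf_{x\in[\xi_j,\xi_1]}\{\alpha_1I_1(x)+\alpha_jI_j(x)\}.\tag{1}$$
Only this formula is needed below, and not its interpretation as a decay rate. Their hypotheses are:

**(F1)** For each $j$, the only $x$ with $F_j(x-)\le p\le F_j(x)$ is $\xi_j$.

**(F2)** Each $I_j$ has a smallest minimizer $x_j$, and $I_1(x_1)<I_j(x_1)$ and $I_1(x_j)>I_j(x_j)$ for $j\neq1$.

As an infimum of linear forms with bounded coefficients, $\rho$ is concave and Lipschitz. Under (F1), $F_j<p$ to the left of $\xi_j$ and $F_j>p$ to the right. If $y$ is the midpoint of $[\xi_j,\xi_1]$, then $I_1+I_j\ge\min\{I_1(y),I_j(y)\}>0$ on that interval. Hence $\rho^*=\max_\Delta\rho>0$.

### 2.3 Problem Formulation

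The relative efficiency at stage $t$ is $\mathscr R_t=\rho(\alpha_t)/\rho^*\in[0,1]$.

**Definition 1** (Consistency) A policy is consistent if the event $C=\{N_{jt}\to\infty\text{ for all }j\}$ has probability one.

**Definition 2** (Asymptotic optimality) A consistent policy is asymptotically optimal if $\mathsf E(\mathscr R_T)\to1$ as $T\to\infty$.

## 3 POLICIES AND MAIN THEORETICAL RESULTS

### 3.1 The Naive Approach

Choose a leader $b\in\operatorname{argmax}_j\hat\xi_{jt}$. (SBZ print $j\ne1$ here, evidently a misprint, since the policy does not know which system is best.) With $\hat I_{jt}=d\circ\hat F_{jt}$, set
$$\hat\rho_t(\alpha)=\min_{j\ne b}\hat G_{jt}(\alpha),\qquad \hat G_{jt}(\alpha)=\inf_{x\in[\hat\xi_{jt},\hat\xi_{bt}]}\{\alpha_b\hat I_{bt}(x)+\alpha_j\hat I_{jt}(x)\},\tag{2}$$
and let $\hat\alpha_t$ maximize $\hat\rho_t$ over $\Delta$.

SBZ leave degenerate estimates unspecified, and I use the following convention. Points $x$ with an infinite coefficient are omitted from (2), and $\inf\emptyset=\infty$. This changes nothing when $\alpha$ is strictly positive. If $\hat\rho_t$ is identically $0$ or $\infty$ on $\Delta$, take $\hat\alpha_t=e_1$. All other ties may be broken by any non-anticipating rule that does not depend on the budget.

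> **Algorithm 1** (SBZ) Sample each system $n_0\ge1$ times. For $t\ge kn_0$:
> - if $\hat\alpha_t$ has a zero coordinate, *explore* by choosing $\pi_{t+1}\in\operatorname{argmin}_j\alpha_{jt}$;
> - otherwise, *track* by choosing $\pi_{t+1}\in\operatorname{argmax}_j\{\hat\alpha_{jt}-\alpha_{jt}\}$.

SBZ assert that (F1)–(F2) make this policy consistent and asymptotically optimal.

**Theorem 1** (Failure of the original statement) Let $p=1/2$ and consider three distributions on $\{0,1,2,3,4\}$:

| $x$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $F_1(x)$ | 0.10 | 0.15 | 0.20 | 0.70 | 1 |
| $F_2(x)$ | 0.10 | 0.20 | 0.60 | 0.75 | 1 |
| $F_3(x)$ | 0.20 | 0.60 | 0.70 | 0.75 | 1 |

The standing assumptions and (F1)–(F2) hold. For every $n_0$, and however ties and degenerate estimates are handled, either Algorithm 1 is inconsistent or $\lim_T\mathsf E(\mathscr R_T)<0.89$.

**Remark 1** (Source of the failure) The only optimal allocation here is $e_1$, contrary to the positivity claim in Proposition 2 of SBZ. Once the policy has learned this allocation, it explores forever.

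### 3.2 Alternative Approach for General Distributions

The conclusion can be recovered without further assumptions by changing what is tracked.

> **Algorithm 1′** Sample each system $n_0\ge1$ times. Put $\beta_s=u$ if $s\le kn_0$ or $s$ is a perfect square, and $\beta_s=\hat\alpha_s$ otherwise. For $t\ge kn_0$, choose
> $$\pi_{t+1}\in\operatorname{argmax}_j\{\bar\alpha_{jt}-\alpha_{jt}\},\qquad \bar\alpha_t=\frac1t\sum_{s=1}^t\beta_s.$$

**Theorem 2** (Asymptotic performance of Algorithm 1′) Under (F1)–(F2), for every $n_0$, Algorithm 1′ is consistent and asymptotically optimal. Moreover, $\mathscr R_t\to1$ almost surely.

The theorem allows atoms, ties among inferior quantiles, and optimal allocations that are not unique or have zero coordinates.

### 3.3 The Naive Approach under Additional Assumptions

**Theorem 3** (Algorithm 1 with a unique interior optimum) Assume (F1)–(F2), and suppose that $\rho$ has a unique maximizer $\alpha^*$, which is strictly positive. Then under Algorithm 1:

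1. $\alpha_t\to\alpha^*$ almost surely on $C$, so $\liminf_T\mathsf E(\mathscr R_T)\ge\mathsf P(C)$;
2. $\mathsf P(C)\to1$ as $n_0\to\infty$.

The last result uses the smoothness condition of SBZ without its second-derivative requirement. This condition implies (F1)–(F2).

**(F3)** Each $F_j$ is continuous and has a positive continuous derivative on $H_j$.

**Theorem 4** (Algorithm 1 for continuous distributions) Assume (F3) and $\xi_1>\dots>\xi_k$. With the convention of Section 3.1, Algorithm 1 is consistent and asymptotically optimal for every $n_0\ge1$.

## 4 COMPARISON WITH EARLIER ARGUMENTS

SBZ defer their proofs to a working paper (Shin et al. 2016b), and a journal article followed (Shin et al. 2022). I have not had access to either text. The counterexample therefore addresses the proceedings statement, and I make no line-by-line comparison with their proof. None of their propositions is used here.

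The nearest argument to that of Theorem 2 is the one by Degenne and Koolen (2019) for means in exponential families. They use maximum theorems to show that the set of optimal weights is upper hemicontinuous, and then prove convergence to that set. The proof below works directly with the value of $\rho$, so it needs no continuity, uniqueness, or positivity of maximizers. The only step specific to quantiles is Lemma 1, and the only probabilistic limit theorem is Glivenko–Cantelli.

Theorem 4 takes longer because Algorithm 1 has no exploration schedule. Its proof shows that a system can be abandoned only if an observation falls in a fixed countable set. Whether Algorithm 1 is consistent for fixed $n_0$ under (F1)–(F2) alone is not settled here.

## A PROOFS

### A.1 Proof of Theorem 1

Here $d(y)=-\frac12\log(4y(1-y))$, which increases with $|y-\frac12|$. The quantiles are $(3,2,1)$, each $H_j$ equals $[0,4)$, no $F_j$ takes the value $1/2$, and $x_j=\xi_j$. All the hypotheses can now be read from the table.

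Put $a=d(0.70)=-\frac12\log0.84$ and $c=d(0.75)=-\frac12\log0.75$. Since $0.84^2<0.75$, we have $c<2a$. Since $I_1$ is minimized at $3$, we have $\rho(e_1)=a$. Taking $x=3$ in (1), together with the smaller of $\alpha_2$ and $\alpha_3$, gives
$$\rho(\alpha)\le a\alpha_1+\frac c2(1-\alpha_1)<a\qquad(\alpha\ne e_1).\tag{3}$$

Almost surely on $C$, the following hold for all large $t$: the sample quantiles are $(3,2,1)$, all $\hat I_{jt}$ are finite on $[1,3]$, $\hat I_{1t}$ is minimized at $3$, and $\hat I_{jt}(3)<2\hat I_{1t}(3)$ for $j=2,3$. The argument for (3) then shows that $e_1$ is the only maximizer of $\hat\rho_t$. So the policy eventually explores at every stage, and $\alpha_t\to u$. If $\mathsf P(C)=1$, bounded convergence and (3) give
$$\lim_T\mathsf E(\mathscr R_T)=\frac{\rho(u)}a\le\frac{a+c}{3a}=\frac{\log0.63}{3\log0.84}<0.89.\qquad\blacksquare$$

### A.2 Two Lemmas

**Lemma 1** (Stability of the objective) Assume (F1)–(F2). Build $\tilde\rho$ as in (2) from distribution functions $\tilde F_j$, and let $\tilde\alpha$ maximize it over $\Delta$. As $\eta=\max_j\|\tilde F_j-F_j\|_\infty\to0$, we have $\sup_\Delta|\tilde\rho-\rho|\to0$, and hence $\rho(\tilde\alpha)\to\rho^*$.

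*Proof.* By (F1), the quantiles $\tilde\xi_j$ tend to $\xi_j$, so system 1 is the leader for small $\eta$. On a compact neighborhood of $[\xi_k,\xi_1]$, each $F_j$ is bounded away from $0$ and $1$, so $d\circ\tilde F_j\to I_j$ uniformly there.

It remains to show that replacing $[\xi_j,\xi_1]$ by $[\tilde\xi_j,\tilde\xi_1]$ changes the infimum of $h=\alpha_1I_1+\alpha_jI_j$ by $o(1)$, uniformly in $\alpha\in\Delta$. Move one endpoint at a time. A move to the right costs $o(1)$ because $I_1$ and $I_j$ are right-continuous.

If $\tilde\xi_i<\xi_i$, then $F_i(\xi_i-)\ge p-\eta$, which for small $\eta$ forces $F_i(\xi_i-)=p$. Then $\inf I_i=0$. This infimum is attained by (F2), and it can be attained only at $\xi_i$ by (F1). Thus $I_i$ is continuous and zero at $\xi_i$.

- If $i=j$, every added point $x$ satisfies $h(x)\ge\alpha_1I_1(\xi_j)=h(\xi_j)$.
- If $i=1$, every removed point $x$ satisfies $h(x)\ge\alpha_jI_j(\tilde\xi_1)\ge h(\tilde\xi_1)-I_1(\tilde\xi_1)$, and $I_1(\tilde\xi_1)\to0$.

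Finally, $0\le\rho^*-\rho(\tilde\alpha)\le2\sup_\Delta|\tilde\rho-\rho|$. ∎

**Lemma 2** (Tracking) Suppose that $w_t\in\Delta$ and $\pi_{t+1}\in\operatorname{argmax}_j\{w_{jt}-\alpha_{jt}\}$ for all $t\ge t_0$. Then, for $t\ge t_0$,
$$N_{jt}\le\max\Big\{N_{jt_0},\ 1+\max_{t_0\le s\le t}s\,w_{js}\Big\}.\tag{4}$$
Consequently, $w_t\to w$ implies $\alpha_t\to w$. Whether or not $w_t$ converges, the set $A$ of infinitely sampled systems satisfies
$$\sum_{j\in A}\limsup_t w_{jt}\ge1.\tag{5}$$

*Proof.* The differences $w_{js}-\alpha_{js}$ sum to zero, so $\pi_{s+1}=j$ implies $N_{js}\le sw_{js}$. Applying this to the last such $s\in[t_0,t)$, if there is one, gives (4). Hence $\limsup_t\alpha_{jt}\le\limsup_tw_{jt}$ for every $j$. The two consequences follow from $\sum_j\alpha_{jt}=1$ and $\sum_{j\in A}\alpha_{jt}\to1$. ∎

### A.3 Proof of Theorem 2

The sequence $t\bar\alpha_{jt}$ is nondecreasing and equals $n_0$ at $t=kn_0$. By (4), $N_{jt}-t\bar\alpha_{jt}\le1$. These differences sum to zero over $j$, so each has absolute value at most $k$. Therefore $N_{jt}\ge\lfloor\sqrt t\rfloor/k-k\to\infty$, which proves consistency.

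The Glivenko–Cantelli theorem and Lemma 1 now give $\rho(\hat\alpha_t)\to\rho^*$ almost surely. Since $\rho$ is Lipschitz and concave, and the squares have density zero,
$$\rho(\alpha_t)\ge\rho(\bar\alpha_t)-O(1/t)\ge\frac1t\sum_{s=1}^t\rho(\beta_s)-O(1/t)\longrightarrow\rho^*.$$
Thus $\mathscr R_t\to1$ almost surely, and in mean by bounded convergence. ∎

### A.4 Proof of Theorem 3

Since $\Delta$ is compact and $\alpha^*$ is unique, Lemma 1 gives $\tilde\alpha\to\alpha^*$ as $\eta\to0$. So $\hat\alpha_t\to\alpha^*$ almost surely on $C$. As $\alpha^*$ is strictly positive, exploration eventually stops, and Lemma 2 gives part 1.

For part 2, put $\varepsilon=\min_j\alpha_j^*/k$ and choose $\eta_0>0$ so that $\eta\le\eta_0$ implies $\|\tilde\alpha-\alpha^*\|_\infty\le\varepsilon$. Consider the event that, for all $j$ and all $n\ge n_0$, the empirical distribution function of the first $n$ terms of stream $j$ is uniformly within $\eta_0$ of $F_j$. By Glivenko–Cantelli, its probability tends to one as $n_0\to\infty$.

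On this event the policy always tracks. If some $i$ were missing from $A$, the left side of (5) would be at most $1-\alpha_i^*+(k-1)\varepsilon<1$. The event is therefore contained in $C$. ∎

### A.5 Proof of Theorem 4

Discard a null set so that Glivenko–Cantelli holds for every stream, stream $j$ lies in $H_j$, and all observations differ from one another and from $\xi_1,\dots,\xi_k$. Fix a path on which the set $B$ of finitely sampled systems is nonempty, and let $A$ be its complement.

Each $\hat\xi_{jt}$ converges, to $\xi_j$ if $j\in A$ and to an observation if $j\in B$. The limits are distinct, so the leader $b$ is eventually constant. Write $S(z)=\sum_jz_j$.

**Step 1: the limiting program.** For large $t$, every least sampled system lies in $B$ and is not sampled again. The policy must therefore be tracking. So $\hat\alpha_t$ is strictly positive and, by the convention, $v_t=\hat\rho_t(\hat\alpha_t)\in(0,\infty)$.

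Formula (2) defines $\hat\rho_t$ on all of $\mathbb R^k$ as a minimum of finitely many linear forms. On the hyperplane $S=1$, this concave function has a local, and hence global, maximum at $\hat\alpha_t$. By homogeneity,
$$\hat\rho_t(z)\le v_tS(z)\quad\text{whenever }S(z)>0,\tag{6}$$
even if $z$ has negative coordinates.

In particular, any small decrease of a coordinate $j\ne b$ of $\hat\alpha_t$ lowers $\hat\rho_t$. Only $\hat G_{jt}$ involves that coordinate, so
$$\hat G_{jt}(\hat\alpha_t)=v_t\quad\text{and}\quad\hat F_{jt}(\hat\xi_{bt})>p\qquad(j\ne b).\tag{7}$$
Indeed, if the second assertion failed, $\hat I_{jt}$ would vanish on $[\hat\xi_{jt},\hat\xi_{bt}]$ and $\hat G_{jt}$ would not depend on coordinate $j$.

On the cone $K=\{z\in\mathbb R^k:z_j\ge0\text{ for }j\in A\}$, each $\hat G_{jt}$ converges locally uniformly to a function $g_j$. When exactly one of $b,j$ lies in $B$, let $y_1<\dots<y_n$ be that system's observations and put $q=\lceil pn\rceil$. Then $g_j$ is the minimum of the following linear forms.

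- **(a)** If $b,j\in A$: the forms $z_bI_b(x)+z_jI_j(x)$, for $x\in[\xi_j,\xi_b]$.
- **(b)** If $b\in A$ and $j\in B$: the forms $z_bI_b(\min\{y_{m+1},\xi_b\})+z_jd(m/n)$, for $q\le m<n$ with $y_m<\xi_b$.
- **(c)** If $b\in B$ and $j\in A$: the forms $z_bd(m/n)+z_jI_j(\max\{y_m,\xi_j\})$, for $1\le m\le\min\{q,n-1\}$ with $y_{m+1}>\xi_j$.
- **(d)** If $b,j\in B$: the forms in $\hat G_{jt}$, which eventually do not change.

Case (a) follows from uniform convergence and continuity. For (b) and (c), cut the interval in (2) at the points $y_m$. On its intersection with $[y_m,y_{m+1})$, the system in $B$ has coefficient $d(m/n)$. The smallest coefficient of the other system there converges to the displayed one, by monotonicity and continuity. Forms with an infinite limiting coefficient are omitted: because stream $i$ lies in $H_i$, their estimated coefficient is infinite at every stage. By (7), at least one form remains.

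No form has both coefficients zero. In (a) and (c), this holds because the limiting quantiles differ. In (b) and (d), a zero form would give $\hat F_{jt}(\hat\xi_{bt})=p$ for large $t$, contrary to (7). Hence $v_t\to v=\max_\Delta\min_{j\ne b}g_j\in(0,\infty)$.

Let $Z$ be the nonempty compact set of limit points of $\hat\alpha_t/v_t$. By (7), each $z\in Z$ is nonnegative with $S(z)=1/v$ and $g_j(z)=1$ for all $j\ne b$. It also solves the convex program
$$\text{minimize }S(z)\text{ over }z\in K\quad\text{subject to }g_j(z)\ge1\text{ for all }j\ne b.\tag{8}$$
Otherwise, a small move from $z$ toward a better feasible point would violate the limit of (6).

**Step 2: some $z\in Z$ vanishes on $B$.** Each $g_j$ is a nondecreasing function of coordinates $b$ and $j$ alone. So any two solutions $z,z'$ of (8) satisfy
$$z_b\le z'_b\quad\Longrightarrow\quad z_j\ge z_j'\text{ for all }j\ne b,\tag{9}$$
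since otherwise replacing $z'_j$ by $z_j$ would improve $z'$.

If some $g_j$ is of type (a), then (8) has only one solution. To see this, let $z,z'$ be solutions. Their midpoint is also a solution. Its coordinates $b$ and $j$ are positive, since $g_j$ vanishes when either is zero. Moreover $g_j=1$ there, since otherwise coordinate $j$ could be lowered.

Let $x$ attain the minimum in (a) at the midpoint. The form indexed by $x$ is at least $1$ at both $z$ and $z'$ and averages to $1$. It therefore equals $1$, and is minimal, at both. The point $x$ is interior to $[\xi_j,\xi_b]$, because $I_j'(\xi_j)=0>I_b'(\xi_j)$ and $I_b'(\xi_b)=0<I_j'(\xi_b)$. Thus $z$ and $z'$ both solve
$$z_bI_b(x)+z_jI_j(x)=1,\qquad z_bI_b'(x)+z_jI_j'(x)=0.$$
The determinant $I_b(x)I_j'(x)-I_j(x)I_b'(x)$ is positive. So $z_b=z_b'$, and (9) gives $z=z'$.

It follows that a single $z\in Z$ maximizes over $Z$ all the coordinates in $A$ at once. If $b\in B$, take $z_b$ smallest and use (9). If $A=\{b\}$, take $z_b$ largest. In the remaining case, $Z$ is a singleton. For this $z$, inequality (5) reads $v\sum_{j\in A}z_j\ge1=vS(z)$. Hence $z$ vanishes on $B$.

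**Step 3: this has probability zero.** Keep the point $z$ from Step 2.

*Suppose $b\in B$*, with observations $y_1<\dots<y_n$. Since $z_b=0$ and $g_j(z)=1$, every $j\ne b$ has $z_j>0$ and so lies in $A$. Also $y_1>\xi_j$, because otherwise a form in (c) would vanish at $z$. As $I_j$ is strictly increasing where it is finite above $\xi_j$, only the form with $m=1$ is minimal at $z$. For $w\in K$ near $z$, therefore,
$$g_j(w)=c\,w_b+I_j(y_1)w_j,\qquad c=d(1/n).$$
Changing $z_b$ by $\varepsilon$ and each other $z_j$ by $-\varepsilon c/I_j(y_1)$ preserves feasibility for small $\varepsilon$ of either sign. Optimality forces
$$c\sum_{j\ne b}\frac1{I_j(y_1)}=1.$$
By strict monotonicity, at most one value of $y_1$ is possible for each pair $(b,n)$.

*Suppose $b\in A$*, and let $i\in B$ have observations $y_1<\dots<y_n$. Then $y_n<\xi_b$, because otherwise a form in (b) would vanish at $z$. As $I_b$ is strictly decreasing where it is finite below $\xi_b$, only the form with $m=n-1$ is minimal at $z$, and
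$$z_bI_b(y_n)=1.\tag{10}$$
Thus $z_b$ determines $y_n$. Since observations are distinct, $B=\{i\}$.

Near $z$, the constraint $g_i(w)\ge1$ reads
$$w_b/z_b+c\,w_i\ge1,\qquad c=d(1-1/n).\tag{11}$$
Here $c>0$, or else $z_i$ could be lowered. Local minima of convex programs are global, so $z$ still solves (8) when (11) replaces the constraint $g_i\ge1$. All other constraints are of type (a), and depend on the path only through $(b,i)$.

Let another path produce the same triple $(b,i,n)$ and a point $z'$. Then $z'+c^{-1}(1-z_b'/z_b)e_i$ is feasible for the modified program, so
$$S(z)\le S(z')+c^{-1}(1-z_b'/z_b).$$
Interchanging the two paths and adding gives $z_b'/z_b+z_b/z_b'\le2$, that is, $z_b'=z_b$. By (10), at most one value of $y_n$ is possible for each triple $(b,i,n)$.

In both cases, $B\ne\emptyset$ places an observation in a fixed countable set. The distributions are continuous, so this has probability zero. Algorithm 1 is therefore consistent.

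**Step 4: optimality.** Every maximizer of $\rho$ is strictly positive, since $G_j$ vanishes when $\alpha_1=0$ or $\alpha_j=0$. After division by $\rho^*$, it solves (8) with $b=1$, $K=[0,\infty)^k$, and $g_j=G_j$. These constraints are of type (a), so the maximizer is unique by the argument in Step 2. Part 1 of Theorem 3, with $\mathsf P(C)=1$, completes the proof. ∎

## REFERENCES

Degenne, R., and W. M. Koolen. 2019. "Pure Exploration with Multiple Correct Answers". arXiv:1902.03475.

Garivier, A., and E. Kaufmann. 2016. "Optimal Best Arm Identification with Fixed Confidence". In *Proceedings of the 29th Conference on Learning Theory*. arXiv:1602.04589.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*.

Hu, F., L.-X. Zhang, and X. He. 2009. "Efficient Randomized-Adaptive Designs". *Annals of Statistics* 37:2543–2560.

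Li, Y., and S. Gao. 2022. "Convergence Rate Analysis for Optimal Computing Budget Allocation Algorithms". arXiv:2211.14722.

Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Pasupathy, R., R. Szechtman, and E. Yücesan. 2010. "Selecting Small Quantiles". In *Proceedings of the 2010 Winter Simulation Conference*, 2762–2770.

Shin, D., M. Broadie, and A. Zeevi. 2016a. "Tractable Sampling Strategies for Quantile-Based Ordinal Optimization". In *Proceedings of the 2016 Winter Simulation Conference*.

Shin, D., M. Broadie, and A. Zeevi. 2016b. "Tractable Dynamic Sampling Strategies for Quantile-based Ordinal Optimization". Columbia Business School Working Paper.

Shin, D., M. Broadie, and A. Zeevi. 2022. "Practical Nonparametric Sampling Strategies for Quantile-Based Ordinal Optimization". *INFORMS Journal on Computing*. doi:10.1287/ijoc.2021.1071.

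Wu, D., and E. Zhou. 2018. "Analyzing and Provably Improving Fixed Budget Ranking and Selection Algorithms". arXiv:1811.12183.
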